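\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Mollified discretisation methods and the reconstruction of functions from rounded data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function of H\"older smoothness $s>1$ on the unit cube of $\R^d$ is evaluated at $n\sim h^{-d}$ nodes, and its values are rounded to the nearest multiple of $\sigma$. The resulting errors are deterministic, although they are usually analysed as independent noise. We study worst-case reconstruction from such data, without dithering. For functions whose gradient is bounded away from zero, the optimal $L^2$ error over all sets of nodes and all methods is of order $\sigma^s+(\sigma/n)^{s/(s+d)}+n^{-s/d}$. It is attained on a slightly warped grid that serves all functions and all small $\sigma$ at once. A local version of this result needs no assumption on the gradient. Under the gradient assumption, we also find the optimal order of convergence of linear methods on quasi-uniform meshes, for which rounding has the effective variance $\sigma\min(\sigma,h)$, and we show that no method improves on interpolation on the uniform grid when $\sigma\leq h$. Finally, we prove the white noise hypothesis for mollified finite elements on randomly perturbed meshes, simultaneously for all such functions. This holds in the interior of the domain, for $\sigma\leq h^\lambda$ with $\lambda>1$, and for bandwidths much larger than $h$ and at most of the statistically optimal order.
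\end{abstract}

\section{Introduction}

\subsection{Motivation}

Let $\Omega=(0,1)^d$. We wish to recover a smooth function $f:\overline\Omega\to\R$ from its values at the $n\sim h^{-d}$ nodes $x_i$ of a mesh. A discretisation method with basis functions $\phi_i$ turns a data vector $y$ into $P_ny=\sum_i y_i\phi_i$. A mollified method returns $K_\beta\ast P_ny$ instead, where $K_\beta=\beta^{-d}K(\cdot/\beta)$ is a kernel of bandwidth $\beta$, see \cite{BS,FOC}.

Hoffmann and Pouchol \cite{HP} asked how, and whether, one should mollify when the data are inexact. They name roundoff as one source of error, and they model the errors by independent centred variables of size $\sigma$. In that model, the $L^2$ error for functions of smoothness $s$ is of order
\begin{equation}\label{white}
(\sigma^2/n)^{s/(2s+d)}+n^{-s/d}.
\end{equation}
Mollified methods of high enough order attain this rate \cite{HP}. DeVore, Nowak, Parhi, Petrova and Siegel \cite{DNPPS} show that no method does better when the noise is Gaussian.

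Roundoff is a natural reason for $\sigma$ to be as small as a power of $h$, but it is not random. The data are
\begin{equation}\label{data}
y_\sigma(f)_i=Q_\sigma(f(x_i)),\qquad Q_\sigma(t):=\sigma\lfloor t/\sigma+1/2\rfloor ,
\end{equation}
so the errors are determined by the unknown function. This model covers fixed-point storage, digitised measurements, and floating-point numbers with a common exponent. Treating the errors as arbitrary numbers of size $\sigma$, as in optimal recovery \cite{Pla}, leads to the error $\sigma+n^{-s/d}$, and regularisation is then useless. Treating them as independent leads to \eqref{white}. We shall see that each of these answers is right for some meshes and methods, and that neither describes the best that can be done.

The rule that rounding acts as white noise of variance $\sigma^2/12$ goes back to Bennett \cite{Ben}. It can be justified for a random input of fixed dimension as $\sigma\to0$ \cite{JWW}, or by adding a random dither before rounding. It is also known that \emph{consistent reconstruction}, which returns any admissible signal having the observed data, can outperform linear reconstruction. This was shown for bandlimited signals of one variable that cross enough quantisation levels \cite{TV,CV}, and for finite frames with independent uniform errors \cite{PW}. Jacques \cite{Jac} obtained bounds that are uniform in the signal, with logarithmic losses, for dithered Gaussian measurements in finite dimension. Here the class of signals is infinite-dimensional, the measurements are point values, there is no dither, and the function may be chosen after the mesh. We are not aware of earlier sharp rates in this setting.

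\subsection{Main results}

Fix $s>1$ and $R\geq10d$. Let $\F(s,R)$ be the ball of radius $R$ for the H\"older norm $\|\cdot\|_s$, and let
\[
\G(s,R):=\{f\in\F(s,R):\ |\nabla f|\geq1\text{ on }\overline\Omega\}.
\]
Throughout, $0<\sigma\leq\sigma_0$ and $n\geq n_0$ for suitable constants $\sigma_0,n_0$. These constants, and those implied by $\lesssim$ and $\sim$, never depend on $n$, $\sigma$, $\beta$ or $f$. The nodes are chosen before the measurements. Only the values $f(x_i)$ are rounded, and all later computations are exact. For a set of nodes $X$, we put
\[
e_{\rm opt}(X,\sigma):=\inf_{L:\,\R^n\to L^2(\Omega)}\ \sup_{f\in\G(s,R)}\|L(y_\sigma(f))-f\|_{L^2(\Omega)} .
\]
We define $e_{\rm lin}(X,\sigma)$ in the same way, with the infimum restricted to linear maps. These include all mollified discretisation methods.

\subsubsection*{A general two-sided estimate}

The graph of $Q_\sigma\circ f$ consists of flat terraces, inside which small changes of $f$ are invisible. We measure their width, and the error they cause, by
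\[
w_f(x):=\max\{w\leq1:\ \osc_{B(x,w)}f\leq\sigma\},\qquad T_f(x):=\min\big(\sigma,w_f(x)^s\big),
\]
where $B(x,w)=\{z\in\overline\Omega:|z-x|_\infty\leq w\}$ and $\osc=\sup-\inf$. Thus $T_f=\sigma$ if $f$ is constant, and $T_f\sim\sigma^s$ if $f\in\G(s,R)$.

Our upper bounds hold on a \emph{warped grid}. This is a random quasi-uniform mesh, defined in Section~\ref{meshes}, whose nodes lie within $h$ of those of the uniform grid in each coordinate. It is drawn once, after which nothing is random.

\begin{theorem}\label{thm_general}
Let $1\leq p<\infty$ and set
\[
\rho_p(f):=\|T_f\|_{L^p}+(\sigma/n)^{s/(s+d)}+n^{-s/d}.
\]
\begin{enumerate}
\item[(i)] With probability tending to $1$ as $n\to\infty$, the warped grid has the following property. For all $\sigma\leq\sigma_0$ and all $f,g\in\F(s,R)$,
\[
y_\sigma(f)=y_\sigma(g)\quad\Longrightarrow\quad\|f-g\|_{L^p}\lesssim\rho_p(f).
\]
The same holds for $p=\infty$, with $\sigma/n$ replaced by $\sigma\log n/n$.
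\item[(ii)] For any $n$ nodes and any $f\in\F(s,R-1)$, there are functions $g_1,g_2$ with $\|g_j-f\|_s\leq1/d$ and $\|g_j-f\|_{L^\infty}\lesssim\sigma+n^{-s/d}$ such that
\[
y_\sigma(g_1)=y_\sigma(g_2)\qquad\text{and}\qquad\|g_1-g_2\|_{L^p}\gtrsim\rho_p(f).
\]
\end{enumerate}
In particular,
\begin{equation}\label{optimal}
\inf_{\#X=n}e_{\rm opt}(X,\sigma)\sim\sigma^s+(\sigma/n)^{s/(s+d)}+n^{-s/d}.
\end{equation}
\end{theorem}

To attain these bounds, it is enough to find some $g\in\F(s,R)$ with the observed data. This is a convex feasibility problem, and it involves no bandwidth.

\subsubsection*{What linear regularisation can achieve}

\begin{theorem}\label{thm_linear}
Fix $s'\in(0,s)$ and set $v:=\sigma\min(\sigma,h)$.
\begin{enumerate}
\item[(i)] On every quasi-uniform mesh,
\[
e_{\rm lin}(X,\sigma)\gtrsim\sigma^s+(v/n)^{s/(2s+d)}+n^{-s/d}.
\]
\item[(ii)] With probability tending to $1$, the warped grid satisfies, for all $\sigma\leq\sigma_0$,
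\[
e_{\rm lin}(X,\sigma)\lesssim\sigma^{s'}+(v/n)^{s/(2s+d)}+n^{-s/d}.
\]
\item[(iii)] On the uniform grid,
\[
\sigma^s+\min(\sigma,h)+h^s\lesssim e_{\rm opt}(X,\sigma)\leq e_{\rm lin}(X,\sigma)\lesssim\sigma^{s'}+\min(\sigma,h)+h^s .
\]
\end{enumerate}
\end{theorem}

As in \cite{HP}, let us write $\sigma=h^\lambda$ with $\lambda>0$. Each of the errors is then $h^{\gamma+o(1)}$, where $\gamma$ is given by the following table.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ll}
\hline
Setting & Order $\gamma$\\
\hline
Rounding, uniform grid, any method & $\min\{\lambda s,\ \max(\lambda,1),\ s\}$\\
Rounding, best quasi-uniform mesh, linear & $\min\big\{\lambda s,\ \frac{\lambda+\max(\lambda,1)+d}{2s+d}\,s,\ s\big\}$\\
Rounding, best nodes, any method & $\min\big\{\lambda s,\ \frac{\lambda+d}{s+d}\,s,\ s\big\}$\\
Independent Gaussian noise, rate \eqref{white} & $\min\big\{\frac{2\lambda+d}{2s+d}\,s,\ s\big\}$\\
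\hline
\end{tabular}
\end{center}

We draw four conclusions, with $\lambda_0:=\frac{d+1}{2s+d-1}<1$.
{\bf 1)} For $1\leq\lambda<s$, whether to regularise depends on the mesh. On the uniform grid, plain interpolation of high enough degree has error $O(\sigma)$ and is optimal in order. On the warped grid, linear regularisation reaches the faster rate \eqref{white}.
{\bf 2)} For $\lambda_0<\lambda<1$, linear regularisation converges faster than the independent noise model predicts. For small $\lambda$, that model is too optimistic.
{\bf 3)} For $\lambda_0<\lambda<s$, consistent reconstruction gains a power of $n$ over every linear method on every quasi-uniform mesh. For instance, if $d=2$, $s=3$ and $\sigma=h$, the first three orders are $1$, $3/2$ and $9/5$.
{\bf 4)} For $\lambda>\lambda_0$, the bounds (i) and (ii) of Theorem~\ref{thm_linear} agree up to constants. For $\lambda\leq\lambda_0$, they only agree up to an arbitrarily small power of $\sigma$.

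\subsubsection*{When rounding acts as white noise}

We now return to mollified finite elements. Let $E_nf=(f(x_i))_i$ and
\[
S_f:=K_\beta\ast P_n\big(y_\sigma(f)-E_nf\big),\qquad\V(x):=\frac{\sigma^2}{12}\sum_i(K_\beta\ast\phi_i)(x)^2 .
\]
Thus $S_f$ is the mollified rounding error, and $\V(x)$ is the variance that the white noise hypothesis assigns to $S_f(x)$. A \emph{jittered triangulation} is obtained from any quasi-uniform triangulation by small independent displacements of the vertices, see Section~\ref{meshes}.

\begin{theorem}\label{thm_white}
Consider $\mathbb P_k$ finite elements, $k\geq1$, on a jittered triangulation. Let $K\in C_c^\infty(\R^d)$ have integral $1$, and let $\Omega_0\Subset\Omega$ be open and nonempty. Let $h\to0$, and assume that
\[
\sigma\leq h^\lambda\ \text{ for a fixed }\lambda>1,\qquad\beta/h\to\infty,\qquad\beta\lesssim(\sigma^2/n)^{1/(2s+d)} .
\]
Then $\V\sim\sigma^2(h/\beta)^d$ on $\Omega_0$, and both
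\[
\sup_{f\in\G(s,R)}\left|\frac{\int_{\Omega_0}S_f^2}{\int_{\Omega_0}\V}-1\right|
\]
and
\[
\sup_{f\in\G(s,R)}\ \sup_{t\in\R}\left|\frac{|\{x\in\Omega_0:S_f(x)\leq t\sqrt{\V(x)}\}|}{|\Omega_0|}-\int_{-\infty}^t\frac{e^{-u^2/2}}{\sqrt{2\pi}}\,du\right|
\]
tend to $0$ in (outer) probability.
\end{theorem}

On most meshes, therefore, no function of the class has a mollified rounding error of atypical size. If moreover $k+1\geq s$ and the moments of $K$ of degrees $1,\dots,\lceil s\rceil-1$ vanish, the usual bias estimates give
\[
\sup_{f\in\G(s,R)}\|K_\beta\ast P_ny_\sigma(f)-f\|_{L^2(\Omega_0)}\lesssim\sigma(h/\beta)^{d/2}+\beta^s
\]
on these meshes. This is the form of the upper bound in \cite{HP}, with no expectation left in it.

Several ideas in the proofs are borrowed. Separating two signals by a random measurement and then taking a union bound over a net is standard in quantised sensing \cite{Jac}. The additional step here is a local entropy bound, Lemma~\ref{entropy}, which avoids logarithmic losses for all finite $p$. The exponent $s/(s+d)$ is familiar from boundary estimation \cite{KorT} and from regression with independent errors whose density has jumps \cite{MR}. The advantage of random designs over regular ones also appears in \cite{KorT}. The gain from $\sigma^2$ to $\sigma h$ is that of stratified sampling, and the matching lower bound follows the Fourier method of discrepancy theory \cite{BC}.

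We do not know whether the logarithm for $p=\infty$ is needed on every mesh, and we give no deterministic construction of a good mesh.

\subsection*{Organisation of the paper}

Section~\ref{framework} defines the meshes and the regularisation operator, and states two auxiliary lemmas that are proved in Appendix~\ref{app}. The upper bounds of Theorems~\ref{thm_general} and~\ref{thm_linear} are proved in Section~\ref{upper}, and the lower bounds in Section~\ref{lower}. Section~\ref{fem} contains the proof of Theorem~\ref{thm_white}.

\section{Mathematical framework}\label{framework}

We write $\|\cdot\|$ for the $L^2(\Omega)$ norm. A \emph{dyadic} number is an integer power of $2$. For dyadic $b\leq1$, we partition $\Omega$ into $b^{-d}$ \emph{dyadic cubes} of side $b$. If $I=x_I+b[0,1]^d$ and $a$ is a function supported in the unit cube, we set $a_I(x):=a((x-x_I)/b)$.

\subsection{Smoothness classes and rounding}

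Let $r:=\lceil s\rceil-1$. Polynomials have degree at most $r$ unless stated otherwise. The H\"older norm is
\[
\|f\|_s:=\max_{|\alpha|\leq r}\|\partial^\alpha f\|_{L^\infty}+\max_{|\alpha|=r}\ \sup_{x\neq z}\frac{|\partial^\alpha f(x)-\partial^\alpha f(z)|}{|x-z|^{s-r}} .
\]
If $f\in\F(s,R)$ and $P_x$ is its Taylor polynomial at $x$, then
\begin{equation}\label{taylor}
|(f-P_x)(z)|\lesssim|z-x|^s,\qquad|\nabla(f-P_x)(z)|\lesssim|z-x|^{s-1}.
\end{equation}
By the theorem of Kolmogorov and Tikhomirov \cite{KT}, for $0<\e\leq1$ every subset of $\F(s,R)$ contains an $\e$-net $\mathcal N$ of itself, for the uniform norm, with
\begin{equation}\label{KT}
\log\#\mathcal N\lesssim\e^{-d/s}.
\end{equation}
A \emph{bump} on a cube $I$ of side $b\leq1$ is the function $cb^sa_I$, where $a\in C_c^\infty((0,1)^d)$ is fixed, takes values in $[0,1]$ and equals $1$ near the centre. The constant $c>0$ is so small that any signed sum of bumps with disjoint supports has H\"older norm at most $1/(2d)$.

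The map $Q_\sigma$ jumps at the \emph{thresholds} $\Theta:=\sigma(\Z+\frac12)$. The rounding error is
\[
\xi_f:=Q_\sigma\circ f-f=\sigma\psi(f/\sigma),\qquad\psi(t):=\lfloor t+1/2\rfloor-t .
\]
The function $\psi$ is $1$-periodic, with mean $0$ and mean square $1/12$. Its Fourier coefficient of index $l\neq0$ has modulus $1/(2\pi|l|)$. At any point where $|f-g|\leq\e$, we have
\begin{gather}
|\xi_f-\xi_g|\leq\e+\sigma\one_{\{\dist(g,\Theta)\leq\e\}},\label{flip}\\
\xi_{g-\e}-2\e\leq\xi_f\leq\xi_{g+\e}+2\e,\label{bracket}
\end{gather}
the second line because $Q_\sigma$ is nondecreasing.

Multiplying $f$ and $\sigma$ by the same factor multiplies the data by that factor and leaves $w_f$ unchanged. For the upper bounds of Theorems~\ref{thm_general} and~\ref{thm_linear}, it is therefore enough to treat \emph{dyadic $\sigma$, with $R$ replaced by $2R$}.

\subsection{Meshes}\label{meshes}

The only property of quasi-uniform meshes used in Theorem~\ref{thm_linear}(i) is that their $n\sim h^{-d}$ nodes are at mutual distance $\gtrsim h$.

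We call a family of random variables \emph{locally dependent} if it splits into a bounded number $\kappa$ of subfamilies, each made of mutually independent variables. For such a family, H\"older's inequality gives
\begin{equation}\label{holder}
\log\E\, e^{\sum_iY_i}\leq\frac1\kappa\sum_i\log\E\, e^{\kappa Y_i}.
\end{equation}
Combined with Hoeffding's lemma, this shows that if each $Y_i$ takes its values in an interval of length $o_i$, then
\begin{equation}\label{hoeffding}
\log\E\,e^{t\sum_i(Y_i-\E Y_i)}\lesssim t^2\sum_io_i^2,\qquad t\in\R.
\end{equation}

\subsubsection*{The uniform grid and the warped grid}

Let $1/h$ be an integer and $n=h^{-d}$. For $i\in\{0,\dots,1/h-1\}^d$, consider the cell $C_i:=h(i+[0,1]^d)$. The uniform grid has nodes $hi$.

Fix a Lipschitz function $\chi$ that equals $1$ on $[-\frac12,\frac12]^d$ and vanishes outside $[-1,1]^d$. Let $(\zeta_j)_{j\in\Z^d}$ be independent and uniform on $[0,1]^d$. Let $\tau$ apply the map $t\mapsto2\dist(t,\Z)$ to each coordinate. The warped grid has nodes
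\[
x_i:=h\big(i+U(i)\big),\qquad U(z):=\tau\Big(\sum_{j\in\Z^d}\chi(z/J-j)\,\zeta_j\Big).
\]
The Lipschitz constant of $U$ is $O(1/J)$, and we fix any integer $J$ for which it is at most $1/2$. This mesh has three properties.
\begin{itemize}
\item It is always quasi-uniform, since $x_i\in C_i$ and $|x_i-x_j|\geq h|i-j|/2$.
\item Each $x_i$ is uniform on $C_i$. Indeed, some $\zeta_j$ has coefficient $1$ in the sum defining $U(i)$, so this sum is uniform modulo $\Z^d$.
\item Groups of nodes whose index sets are more than $2J$ apart in the maximum norm depend on disjoint sets of variables $\zeta_j$. In particular, the nodes are locally dependent.
\end{itemize}
The last two properties and H\"older's inequality give, for measurable $D\subset\Omega$,
\begin{equation}\label{void}
\PP(D\text{ contains no node})\leq\prod_i\big(1-n|D\cap C_i|\big)^{1/\kappa}\leq e^{-n|D|/\kappa}.
\end{equation}

\subsubsection*{Jittered triangulations}

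Start from a conforming simplicial mesh of $\overline\Omega$ whose simplices have diameter at most $h$ and inradius $\gtrsim h$. Move each interior vertex $z$ to $z+h\zeta_z$. The $\zeta_z$ are independent and have a fixed $C^\infty$ density, supported in a ball around $0$ small enough for the mesh to remain quasi-uniform. The $x_i$ and $\phi_i$ are then the nodes and the basis functions of the Lagrange elements of degree $k$ on the new mesh.

\subsection{Regularisation}

For Theorem~\ref{thm_linear} we regularise by a projection onto piecewise polynomials, which needs no correction at the boundary. Fix a nonzero $\omega\in C_c^\infty((0,1)^d)$ with $\omega\geq0$. For dyadic $\beta\leq1$, let $L_\beta y$ be equal, on each dyadic cube $I$ of side $\beta$, to the polynomial $P$ that minimises
\[
\sum_i\omega_I(x_i)\,(y_i-P(x_i))^2 .
\]
Assume that $x_i\in C_i$ for all $i$, as is the case on both grids, and set $M:=n\beta^d$. In the rescaled monomial basis, the matrix of the normal equations divided by $M$ is a Riemann sum. It lies within $O(h/\beta)$ of a fixed positive definite matrix, so its inverse is bounded if $\beta\geq C_*h$ for a large constant $C_*$. The map $L_\beta$ is then linear and reproduces polynomials. By \eqref{taylor},
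\begin{equation}\label{LS}
\sup_I|L_\beta y_\sigma(f)-f|\lesssim\beta^s+\max_a|A_{I,a}(f)|,\qquad A_{I,a}(f):=\frac1M\sum_ia_I(x_i)\,\xi_f(x_i),
\end{equation}
where $a$ runs over the nonnegative functions $u\mapsto\omega(u)u^\alpha$, $|\alpha|\leq r$. For $\beta\sim h$, the right-hand side is $O(\sigma+h^s)$. In particular, for $f,g\in\F(s,2R)$,
\begin{equation}\label{trivial}
y_\sigma(f)=y_\sigma(g)\quad\Longrightarrow\quad\|f-g\|_{L^\infty}\lesssim\sigma+h^s .
\end{equation}

\subsection{Two auxiliary estimates}

The first lemma says that a function without critical points is equidistributed modulo $\sigma$.

\begin{lemma}\label{equi}
There is $b_*>0$ with the following property. Let $f\in\G(s,3R)$, and let $I\subset\overline\Omega$ be a cube of side $b\in[\sigma,b_*]$.
\begin{enumerate}
\item[(a)] For all $\e>0$, we have $|\{x\in I:\dist(f(x),\Theta)\leq\e\}|\lesssim b^d\e/\sigma$.
\item[(b)] For $\Psi\in\{\psi,\psi^2-\frac1{12}\}$, $a\in C_c^\infty((0,1)^d)$ and every integer $N\geq1$,
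\[
\Big|b^{-d}\int_Ia_I\,\Psi(f/\sigma)\Big|\leq C_N\|a\|_{C^N}\Big(\frac{b^s}\sigma+\Big(\frac\sigma b\Big)^N\Big).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{conc}
Let $Z$ be a random function on $\Omega$ such that $\log\E\,e^{tZ(x)}\leq\nu^2t^2$ for all $t$ and $x$. Assume that its restrictions to the $m$ equal cubes of a partition of $\Omega$ are locally dependent. Then $\E\|Z\|^2\lesssim\nu^2$ and, for $t>0$,
\[
\PP\big(\big|\|Z\|^2-\E\|Z\|^2\big|>t\nu^2\big)\leq2e^{-cm\min(t,t^2)} .
\]
Moreover, if $H$ is measurable and $|H|\leq1$, then $\int_\Omega H(x,Z(x))\,dx$ differs from its mean by more than $t$ with probability at most $2e^{-cmt^2}$.
\end{lemma}

\section{Upper estimates}\label{upper}

If $\sigma\leq h^s$, all the upper bounds in Theorems~\ref{thm_general} and~\ref{thm_linear} follow from \eqref{trivial} and from \eqref{LS} with $\beta\sim h$. In this section we may thus assume that $\sigma$ is one of $O(\log n)$ dyadic numbers larger than $h^s$.

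\subsection{The case of consistent reconstruction}

We first show that a steep polynomial is separated from any other polynomial by a threshold, on a set whose measure we can bound from below.

\begin{lemma}\label{separate}
There are $A,c_1>0$, depending only on $r$ and $d$, with the following property. Let $I$ be a cube of side $b$, let $0<\eta\leq\sigma$, and let $P,P'$ be polynomials with
\[
b\sup_I|\nabla P|\geq A\sigma,\qquad\sup_I|P-P'|\geq\eta .
\]
Let $D$ be the set of $x\in I$ such that some threshold lies between $P(x)$ and $P'(x)$, at distance at least $c_1\eta$ from both. Then $|D|\geq c_1b^d\eta/\sigma$.
\end{lemma}

\begin{proof}
By scaling, we may assume that $I$ is the unit cube and $\sigma=1$. Choose $j$ such that $G:=\sup_I|\partial_jP|\geq A/\sqrt d$. By compactness, the supremum on $I$ of a product of two polynomials is, in absolute value, comparable to the product of their suprema. Apply this to $(P'-P)\,\partial_jP$, and use Markov's inequality for the gradient of this product. We obtain $c=c(r,d)\in(0,1)$ and a subcube $I'$ of side $c$ on which
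\[
|P'-P|\geq c\eta,\qquad cG\leq|\partial_jP|\leq G .
\]
Suppose that $P'>P$ on $I'$, the other case being symmetric. If $x\in I'$ and $P(x)\in[\vartheta-2c\eta/3,\vartheta-c\eta/3]$ for some $\vartheta\in\Theta$, then $\vartheta$ lies between $P(x)$ and $P'(x)$, at distance at least $c\eta/3$ from both.

On each segment crossing $I'$ in direction $j$, the polynomial $P$ is monotone and its range has length at least $c^2G$. If $A\geq4\sqrt d/c^2$, this range contains at least $c^2G/2$ of the above intervals. Each has a preimage of length at least $c\eta/(3G)$. Integrating over the segments gives the result with $c_1=c^{d+2}/6$.
\end{proof}

Next, we count the possible behaviours of a smooth function on a few cubes.

\begin{lemma}\label{entropy}
There is a constant $C_1$ with the following property. Let $I_1,\dots,I_q$ be distinct dyadic cubes of side $b$, and let $m=b^{-d}$. There is a list of at most $(em/q)^{C_1q}$ tuples of polynomials $(P_1,\dots,P_q)$ such that, for every $f\in\F(s,2R)$, some tuple of the list satisfies $\sup_{I_j}|f-P_j|\leq C_1b^s$ for all $j$.
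\end{lemma}

\begin{proof}
Let $\e=q^{-s/d}$, so that $\e\geq b^s$. By \eqref{KT}, $f$ is within $\e$ of an element $f_0$ of a net of cardinality $e^{O(q)}$. On $I_j$, a Taylor polynomial of $f-f_0$ is bounded by $C\e$, by \eqref{taylor}. The polynomials with this bound admit a $b^s$-net of cardinality at most $(C'\e/b^s)^{C'}\leq(em/q)^{C''}$. We take for $P_j$ the Taylor polynomial of $f_0$ plus an element of this net. Multiplying the numbers of choices gives the result.
\end{proof}

For dyadic $b$, put
\[
\eta(b):=2C_1b^s/c_1,\qquad\theta(b):=nb^{s+d}/\sigma .
\]
We call $b$ \emph{admissible} if $\eta(b)\leq\sigma$ and $\theta(b)\geq\theta_0$, where the constant $\theta_0\geq1$ is chosen below. The second condition reads $b\geq b_0$, with
\[
b_0:=(\theta_0\sigma/n)^{1/(s+d)}\geq h .
\]
A dyadic cube $I$ of admissible side $b$ is \emph{steep} for $f$ if it contains a point $x$ with $A'w_f(x)\leq b$. We choose the constant $A'\geq2$ so large that, on every steep cube and for every polynomial $P$,
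\begin{equation}\label{steep}
\sup_I|f-P|\leq C_1b^s\quad\Longrightarrow\quad b\sup_I|\nabla P|\geq A\sigma .
\end{equation}
Let us check that this is possible. Since $w_f(x)<1$, the oscillation of $f$ on $B(x,w_f(x))$ equals $\sigma$. Hence $|\nabla f(z)|\gtrsim A'\sigma/b$ at some point $z$ of the tripled cube $3I$. By \eqref{taylor} and the equivalence of norms on polynomials, both $\nabla(f-P_x)(z)$ and $\nabla(P_x-P)(z)$ are $O(b^{s-1})$, which is $O(\sigma/b)$. Finally, $\sup_I|\nabla P|\gtrsim|\nabla P(z)|$.

A steep cube is \emph{bad} for the pair $(f,g)$ if $\sup_I|f-g|\geq\eta(b)+2C_1b^s$. Let $\mathcal B_b(f,g)$ be the union of the bad cubes of side $b$.

\begin{proposition}\label{rare}
There are constants $\theta_0$ and $c_2>0$ such that, with probability tending to $1$, the warped grid has the following property. For all dyadic $\sigma\in[h^s,2\sigma_0]$, all admissible $b$, and all $f,g\in\F(s,2R)$ with $y_\sigma(f)=y_\sigma(g)$,
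\[
|\mathcal B_b(f,g)|<e^{-c_2\theta(b)} .
\]
\end{proposition}

\begin{proof}
Fix $\sigma$ and $b$. Write $\theta=\theta(b)$, $m=b^{-d}$ and $q=\lceil me^{-c_2\theta}\rceil$. If the inequality fails, some pair $(f,g)$ with equal data has $q$ bad cubes $I_1,\dots,I_q$. Let $(P_j)$ and $(P_j')$ be the tuples that Lemma~\ref{entropy} associates with $f$ and $g$.

By \eqref{steep} and the definition of a bad cube, Lemma~\ref{separate} applies to $P_j,P_j'$ on $I_j$, with $\eta=\eta(b)$. Let $D_j$ be the resulting set. Since $c_1\eta=2C_1b^s$, the values $f(x)$ and $g(x)$ lie strictly on opposite sides of a threshold whenever $x\in D_j$. Hence $\bigcup_jD_j$ contains no node.

This union has measure at least $2C_1q\theta/n$, and it depends only on the cubes and on the two tuples. There are at most $(em/q)^q$ choices of cubes. By Lemma~\ref{entropy} and \eqref{void}, the probability of failure is at most
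\[
(em/q)^{C_2q}\,e^{-c_3q\theta},\qquad C_2:=2C_1+1,\quad c_3:=2C_1/\kappa .
\]
Choose $c_2=c_3/(4C_2)$ and $\theta_0=\max(1,4C_2/c_3)$. Since $m/q\leq e^{c_2\theta}$, this probability is at most $e^{-c_3q\theta/2}$.

It remains to sum over $\sigma$ and $b$. We have $n\leq n/\sigma=\theta m^{1+s/d}$, so
\[
\log n\leq\log\theta+(1+s/d)(\log q+c_2\theta)\lesssim q\theta .
\]
Each probability of failure is thus at most $n^{-c}$, and there are $O(\log^2n)$ pairs $(\sigma,b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_general}(i)]
Let $f$ and $g$ have the same data. By \eqref{trivial}, $|f-g|\lesssim\sigma$. Fix $x$, and let $b_1$ be the smallest dyadic number with $b_1\geq\max(b_0,A'w_f(x))$.

For any dyadic $b\geq b_1$, we have $|f-g|(x)\lesssim b^s$, unless $b$ is admissible and $x\in\mathcal B_b$. Indeed, if $b$ is not admissible, then $\sigma\lesssim b^s$. If it is admissible, then the cube of side $b$ containing $x$ is steep, and the bound holds when that cube is not bad.

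If $x$ lies in no bad cube of side at least $b_1$, we apply this with $b=b_1$. Otherwise, we apply it with twice the side of the largest bad cube containing $x$. Since $\min(\sigma,b_1^s)\lesssim T_f(x)+b_0^s$, we obtain
\[
|f-g|\lesssim T_f+b_0^s+\sum_{b\text{ admissible}}b^s\,\one_{\mathcal B_b}.
\]
As $\theta(b)=\theta_0(b/b_0)^{s+d}$, Proposition~\ref{rare} bounds the $L^p$ norm of the sum by
\[
\sum_{b\geq b_0\text{ dyadic}}b^s\exp\big(-c_2(b/b_0)^{s+d}/p\big)\lesssim b_0^s .
\]
This proves the claim for $p<\infty$. If $\mathcal B_b$ is nonempty, then $1/n\leq b^d<e^{-c_2\theta(b)}$, so that $b^{s+d}\lesssim\sigma\log n/n$. This proves it for $p=\infty$.
\end{proof}

\subsection{The case of linear regularisation}

The next proposition gives the upper bounds in Theorem~\ref{thm_linear}.

\begin{proposition}\label{linear_upper}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\beta$ be the smallest dyadic number not less than $\max(\sigma^{s'/s},C_*h)$. On the uniform grid, every $f\in\G(s,2R)$ satisfies
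\[
\|L_\beta y_\sigma(f)-f\|\lesssim\beta^s+\min(\sigma,h).
\]
\item[(b)] Let $\beta$ be the smallest dyadic number not less than $\max(\sigma^{s'/s},C_*h,(v/n)^{1/(2s+d)})$. With probability tending to $1$, the warped grid satisfies $\|L_\beta y_\sigma(f)-f\|\lesssim\beta^s$ for all dyadic $\sigma\in[h^s,2\sigma_0]$ and all $f\in\G(s,2R)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix one of the functions $a$ in \eqref{LS}, and drop it from the notation. Let $f\in\G(s,3R)$. Since $\sigma/\beta\leq\beta^{s/s'-1}$, Lemma~\ref{equi}(b) with $N$ large gives
\begin{equation}\label{mean}
\bar A_I(f):=\beta^{-d}\int_Ia_I\,\xi_f=O(\beta^s).
\end{equation}
Let $o_i$ be the oscillation of $a_I\xi_f$ on the cell $C_i$. It is $O(\sigma)$, and it vanishes for all but $O(M)$ cells. If $f$ meets no threshold on $C_i$, then $o_i\lesssim h+\sigma h/\beta\lesssim h$. If it does, then $\dist(f,\Theta)\lesssim h$ on all of $C_i$. By Lemma~\ref{equi}(a), applied to $I$ and its neighbours, only $O(Mh/\sigma)$ cells of this second kind meet $I$. Therefore
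\begin{equation}\label{osc}
\sum_io_i\lesssim M\min(\sigma,h),\qquad\sum_io_i^2\lesssim Mv .
\end{equation}
Since $|A_I(f)-\bar A_I(f)|\leq M^{-1}\sum_io_i$, part (a) follows from \eqref{LS}.

On the warped grid, $\E A_I(f)=\bar A_I(f)$. Let $Z_f$ be the function equal to $A_I(f)-\bar A_I(f)$ on each cube $I$. By \eqref{hoeffding} and \eqref{osc}, Lemma~\ref{conc} applies to $Z_f$, with $m=\beta^{-d}$ and $\nu^2\sim v/M$.

Let $\e=\beta^s$, and let $\mathcal N$ be an $\e$-net of $\G(s,2R)$ with $\log\#\mathcal N\lesssim m$. We use Lemma~\ref{conc} with $t=C(1+m^{-1}\log n)$ and $C$ large. With probability at least $1-1/n$, all $g\in\mathcal N$ then satisfy
\[
\|Z_{g\pm\e}\|^2\lesssim\frac vn\,(\beta^{-d}+\log n)\lesssim\beta^{2s}.
\]
The last step uses $v/n\leq\beta^{2s+d}$ and $(v/n)^{d/(2s+d)}\log n\lesssim1$.

Now let $f\in\G(s,2R)$ be within $\e$ of $g\in\mathcal N$. Since $a\geq0$, inequality \eqref{bracket} gives
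\[
|A_I(f)|\leq|A_I(g-\e)|+|A_I(g+\e)|+C\e .
\]
Part (b) follows from \eqref{LS}, \eqref{mean} and a union bound over $a$ and $\sigma$.
\end{proof}

\section{Estimates from below}\label{lower}

\subsection{Arbitrary methods}

\begin{proof}[Proof of Theorem~\ref{thm_general}(ii)]
We construct one pair for each of the three terms of $\rho_p(f)$. In each case $g_1=f+u$ for a constant $u\in[0,\sigma]$, and $g_2-g_1$ is a sum of bumps with disjoint supports and of height $O(\sigma+n^{-s/d})$. This gives the required bounds on $g_j-f$.

\emph{The term $n^{-s/d}$.} Take a dyadic $b\sim n^{-1/d}$ with $b^{-d}\geq2n$. At least half of the dyadic cubes of side $b$ have no node in their interior. We take $u=0$ and put a bump on each of them.

\emph{The term $(\sigma/n)^{s/(s+d)}$.} We may assume that $\sigma\geq n^{-s/d}$, since the previous term is larger otherwise. Take a dyadic $b$ with $b\leq(\sigma/n)^{1/(s+d)}<2b$, and note that $b^s\leq\sigma$. Let $\e=cb^s$ be the height of a bump, with $c\leq1/8$. Draw $u$ uniformly in $[0,\sigma]$. Call a cube \emph{free} if $\dist(f(x_i)+u,\Theta)>\e$ for all nodes in its interior.

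At least half of the cubes have at most $2nb^d$ interior nodes. Each of these fails to be free with probability at most $2nb^d\cdot2\e/\sigma\leq1/2$. Hence, for some $u$, at least a quarter of the cubes are free. Putting a bump on each free cube leaves the data unchanged and gives $\|g_1-g_2\|_{L^p}\gtrsim b^s$.

\emph{The term $\|T_f\|_{L^p}$.} The function $\ell:=\min(\sigma^{1/s},w_f)$ is positive and $1$-Lipschitz for the maximum norm, and $T_f=\ell^s$. Vitali's lemma provides finitely many points $z_j$, with $\ell_j=\ell(z_j)$, such that the balls $B(z_j,\ell_j/6)$ are disjoint and the balls $B(z_j,\ell_j/2)$ cover $\overline\Omega$. Thus
\[
\|T_f\|_{L^p}^p\lesssim\sum_j\ell_j^{sp+d}.
\]
On $B(z_j,\ell_j)$, the oscillation of $f$ is at most $\sigma$. Since $\ell_j^s\leq\sigma$, the estimates \eqref{taylor} and Markov's inequality give $|\nabla f|\lesssim\sigma/\ell_j$ there. Hence $|f-f(z_j)|\leq\sigma/10$ on $B(z_j,c'\ell_j)$, for a constant $c'\in(0,1/6)$.

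For each $j$, one of the two values $u\in\{0,\sigma/2\}$ satisfies $\dist(f(z_j)+u,\Theta)\geq\sigma/4$. Choose $u$ so that the corresponding indices carry at least half of the above sum. For these indices, put a bump on the cube of centre $z_j$ and side $2c'\ell_j$, restricted to $\overline\Omega$. Its height is at most $\sigma/10$. Then $Q_\sigma\circ g_1=Q_\sigma\circ g_2$ everywhere, and $\|g_1-g_2\|_{L^p}^p\gtrsim\sum_j\ell_j^{sp+d}$.
\end{proof}

Let $\mathbf e$ be the first coordinate vector. For $f(x)=3\mathbf e\cdot x$, the functions $g_1$ and $g_2$ belong to $\G(s,R)$, and no method can tell them apart. So, for every $X$,
\begin{equation}\label{anyX}
e_{\rm opt}(X,\sigma)\gtrsim\sigma^s+(\sigma/n)^{s/(s+d)}+n^{-s/d}.
\end{equation}
Together with part (i), applied to a warped grid with $\lfloor n^{1/d}\rfloor^d$ nodes, this proves \eqref{optimal}.

\subsection{Linear methods}

Theorem~\ref{thm_linear}(i) follows from \eqref{anyX} and the next result.

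\begin{proposition}
On every quasi-uniform mesh, $e_{\rm lin}(X,\sigma)\gtrsim(v/n)^{s/(2s+d)}$.
\end{proposition}

\begin{proof}
Let $L$ be linear, with worst-case error $e_L$ on $\G(s,R)$. Consider the functions
\[
f(x)=a\cdot x+u+g(x),\qquad|a-3\mathbf e|\leq1,\quad|u|\leq1,\quad\|g\|_s\leq1/d .
\]
They belong to $\G(s,R)$, and so do their shifts $f+u'$ for $|u'|\leq\sigma/2$. The mean of $Q_\sigma(t+u')$ over these $u'$ equals $t$. Averaging the error over $u'$ thus gives $\|LE_nf-f\|\leq e_L$. By subtraction,
\begin{equation}\label{split}
\|LE_n\xi_f\|\leq2e_L,\qquad\|LE_ng-g\|\leq2e_L .
\end{equation}

We first use the left inequality, with $g=0$. Draw $u$ uniformly in $[0,\sigma]$ and, independently, draw $a$ from a fixed smooth density supported in $\{|a-3\mathbf e|\leq1\}$. Parseval's identity in $u$ gives
\[
\E\,\xi_f(x_i)\xi_f(x_j)=\sum_{l\neq0}\frac{\sigma^2}{4\pi^2l^2}\,\Gamma^{(l)}_{ij},\qquad\Gamma^{(l)}_{ij}:=\E\,e^{2\pi\mathrm i\,l\,a\cdot(x_i-x_j)/\sigma}.
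\]
Each matrix $\Gamma^{(l)}$ is positive semidefinite with unit diagonal. Since the density is smooth and the nodes are separated,
\[
\sum_{j\neq i}|\Gamma^{(l)}_{ij}|\lesssim\sum_{j\neq i}\Big(\frac{\sigma}{|l|\,|x_i-x_j|}\Big)^{d+1}\lesssim\Big(\frac\sigma{|l|h}\Big)^{d+1}.
\]
Hence $\Gamma^{(l)}\geq\frac12\mathrm{Id}$ for $|l|\geq C\sigma/h$. Summing over these $l$, we see that the covariance matrix of $E_n\xi_f$ is at least $c\sigma^2\min(1,h/\sigma)\,\mathrm{Id}=cv\,\mathrm{Id}$. The Hilbert--Schmidt norm of $L$ therefore satisfies
\begin{equation}\label{HS}
v\,\|L\|_{\rm HS}^2\lesssim e_L^2 .
\end{equation}

By \eqref{anyX}, we may assume that $(v/n)^{1/(2s+d)}\geq h$. Take a dyadic $b\sim(v/n)^{1/(2s+d)}$, and let $g_I$ be the bump on the dyadic cube $I$ of side $b$. The right inequality of \eqref{split}, averaged over the signs in $g=\sum_I\pm g_I$, gives $\sum_I\|LE_ng_I-g_I\|^2\leq4e_L^2$. The vectors $E_ng_I$ are orthogonal, and $|E_ng_I|^2\lesssim nb^{2s+d}\sim v$. Using \eqref{HS}, we conclude that
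\[
b^{2s}\sim\sum_I\|g_I\|^2\lesssim e_L^2+\sum_I\|LE_ng_I\|^2\lesssim e_L^2+v\|L\|_{\rm HS}^2\lesssim e_L^2 .\qedhere
\]
\end{proof}

\subsection{The uniform grid}

Together with \eqref{anyX}, the next result completes the proof of Theorem~\ref{thm_linear}.

\begin{proposition}
On the uniform grid, $e_{\rm opt}(X,\sigma)\geq\frac12\min(\sigma,h)$.
\end{proposition}

\begin{proof}
Choose $a\in[2,4]$ such that $ah/\sigma$ is dyadic, and let $\mu=\min(\sigma,ah)$. The nodal values of $f_u(x)=a\,\mathbf e\cdot x+u$ lie in $u+\mu\Z$, while $\Theta\subset\sigma/2+\mu\Z$. As $u$ runs over $(\sigma/2,\sigma/2+\mu)$, no nodal value meets a threshold. All these functions belong to $\G(s,R)$ and have the same data, so $e_{\rm opt}(X,\sigma)\geq\mu/2$.
\end{proof}

\section{Mollified finite elements}\label{fem}

In this section we work under the assumptions of Theorem~\ref{thm_white}. The point $x$ ranges over $\Omega_0$, and $\|\cdot\|$ is the $L^2(\Omega_0)$ norm. When we apply Lemma~\ref{conc}, functions are extended by zero outside $\Omega_0$, and the partition has $m\sim\beta^{-d}$ cubes. Set
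\[
\Phi_i:=K_\beta\ast\phi_i,\qquad M:=(\beta/h)^d,\qquad\nu:=\sigma M^{-1/2},
\]
so that $S_f=\sum_i\xi_f(x_i)\Phi_i$. The assumptions give
\begin{equation}\label{scales}
M\to\infty,\qquad m\to\infty,\qquad h^s=o(\beta^s),\qquad\beta^s\lesssim\nu=o(\sigma).
\end{equation}

For a given $x$, the numbers $\Phi_i(x)$ vanish outside a deterministic set of $O(M)$ indices. For small $h$, the corresponding nodes are far from $\partial\Omega$. The pair $(x_i,\Phi_i)$ depends on a bounded number of displacements $\zeta_z$, and each displacement affects a bounded number of pairs. Writing the convolution as a sum of integrals over the reference simplex shows that $M\Phi_i(x)$ is a bounded smooth function of the displacements. Its derivatives of each order are bounded too, because $h\leq\beta$.

Since $\sum_i\Phi_i(x)=1$, the Cauchy--Schwarz inequality gives $\sum_i\Phi_i(x)^2\gtrsim1/M$. Hence $\V(x)\sim\nu^2$. By local dependence, $\Var\V(x)\lesssim\nu^4/M$. With $\bar\V:=\E\V$, it follows that
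\begin{equation}\label{Vbar}
\|\V-\bar\V\|=o(\nu^2)\quad\text{in probability}.
\end{equation}

\subsection{The case of a single function}

\begin{lemma}\label{single}
Uniformly in $f\in\G(s,R)$ and $x\in\Omega_0$, we have
\[
\E S_f(x)=o(\nu),\qquad\Var S_f(x)=\bar\V(x)+o(\nu^2),
\]
and the law of $S_f(x)/\sqrt{\bar\V(x)}$ tends to the standard normal law.
\end{lemma}

\begin{proof}
Write $\xi_i=\xi_f(x_i)$, and let $\delta=h^s/\sigma+(\sigma/h)^N$. Choose $N$ with $N(\lambda-1)>d/2$. By \eqref{scales} and $M\leq h^{-d}$, we have $\delta=o(M^{-1/2})$. We claim that, for $i\neq j$,
\begin{gather*}
|\E\,\xi_i\Phi_i(x)|\lesssim\frac{\delta\sigma}M,\qquad\Big|\E\Big(\xi_i^2-\frac{\sigma^2}{12}\Big)\Phi_i(x)^2\Big|\lesssim\frac{\delta\sigma^2}{M^2},\\
|\E\,\xi_i\xi_j\Phi_i(x)\Phi_j(x)|\lesssim\frac{\delta\sigma^2}{M^2}.
\end{gather*}
The node $x_i$ is a convex combination of vertices, with fixed weights in $k^{-1}\Z$. Freeze all displacements except that of one vertex with nonzero weight, and use $x_i/h$ as the variable of integration. The first two bounds then follow from Lemma~\ref{equi}(b), on a cube of side $b\sim h$.

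The weight vectors of $x_i$ and $x_j$ are distinct and both sum to $1$, so they are linearly independent. We can therefore choose two vertices whose $2\times2$ matrix of weights has determinant at least $k^{-2}$ in absolute value. Freeze the other displacements, and use $(x_i,x_j)/h$ as the variable of integration. Integrating first in $x_i$ gives the third bound, again by Lemma~\ref{equi}(b).

Summing the first bound gives $|\E S_f(x)|\lesssim\delta\sigma=o(\nu)$. Only $O(M)$ pairs $(i,j)$ contribute to the variance, so it equals $\bar\V(x)+O(\delta\nu^2)$.

Finally, we use a result of Baldi and Rinott \cite{BR}. Consider a sum of $O(M)$ variables, each of size $O(M^{-1/2})$, with a dependency graph of bounded degree and a total variance bounded below. Once standardised, it is within $O(M^{-1/4})$ of the normal law in Kolmogorov distance. This applies to $S_f(x)/\nu$.
\end{proof}

\subsection{The case of the whole class}

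Up to a small error, the functions $S_f$ can be replaced by only $e^{o(m)}$ of them.

\begin{lemma}\label{net}
For every $\gamma\in(0,1)$, there is a deterministic set $\mathcal N_1\subset\G(s,R)$, with $\log\#\mathcal N_1=o(m)$, such that
\[
\sup_{f\in\G(s,R)}\ \min_{f_1\in\mathcal N_1}\|S_f-S_{f_1}\|\lesssim\gamma\nu
\]
with probability tending to $1$. The implied constant does not depend on $\gamma$.
\end{lemma}

\begin{proof}
Let $\eta\in(0,1)$, to be chosen in terms of $\gamma$. Let $\mathcal N_1$ be an $\eta\sigma$-net and $\mathcal N_2$ a $\gamma\nu$-net of $\G(s,R)$. By \eqref{KT} and \eqref{scales}, we can arrange that
\[
\log\#\mathcal N_1=o(m),\qquad\log\#\mathcal N_2\lesssim\gamma^{-d/s}m .
\]
For small $h$ we also have $\gamma\nu\leq\eta\sigma$. To each $f_2\in\mathcal N_2$, attach some $f_1\in\mathcal N_1$ within $\eta\sigma$ of it. If $f$ is within $\gamma\nu$ of $f_2$, then \eqref{flip} gives
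\[
|S_f-S_{f_2}|\leq C\gamma\nu+W_{f_2},\qquad W_{f_2}:=\sigma\sum_i\one_{\{\dist(f_2(x_i),\Theta)\leq\gamma\nu\}}\,|\Phi_i| .
\]
Each relevant node has density $O(h^{-d})$, supported in a cube of side $O(h)$. By Lemma~\ref{equi}(a), $\PP(\dist(f_2(x_i),\Theta)\leq\e)\lesssim\e/\sigma$ for all $\e>0$. In particular, $\E W_{f_2}(x)\lesssim\gamma\nu$.

Let $Z$ be the centred version of either $W_{f_2}$ or $S_{f_2}-S_{f_1}$. By the same bound and \eqref{flip}, $Z(x)$ is a sum of $O(M)$ locally dependent terms of the form $(C\sigma/M)Y$, where $\E Y=0$, $|Y|\leq1$ and $\E Y^2\leq\eta$. Such a variable satisfies
\[
\log\E\,e^{tY}\leq\min\big(|t|,\eta t^2e^{|t|}\big)\leq\varrho(\eta)\,t^2,\qquad\varrho(\eta):=\sup_{t>0}\min(1/t,\eta e^t),
\]
and $\varrho(\eta)\to0$ as $\eta\to0$. By \eqref{holder}, $\log\E\,e^{tZ(x)}\lesssim\varrho(\eta)\nu^2t^2$.

We apply Lemma~\ref{conc} with $t$ a large multiple of $\gamma^{-d/s}$, and take a union bound over $\mathcal N_2$. With probability tending to $1$, all these functions $Z$ satisfy
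\[
\|Z\|^2\lesssim\gamma^{-d/s}\varrho(\eta)\,\nu^2 .
\]
Choose $\eta$ so that $\gamma^{-d/s}\varrho(\eta)\leq\gamma^2$. Since $\E(S_{f_2}-S_{f_1})=o(\nu)$ by Lemma~\ref{single}, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_white}]
Fix $\gamma\in(0,1)$, and let $\mathcal N_1$ be as in Lemma~\ref{net}. Let $H:\R\to[-1,1]$ be Lipschitz, and let $\bar H$ be its mean under the standard normal law. By \eqref{hoeffding}, Lemma~\ref{conc} applies to $S_{f_1}-\E S_{f_1}$ with a constant multiple of $\nu$. Together with Lemma~\ref{single}, it shows that for each $f_1\in\mathcal N_1$ and small $h$,
\[
\Big|\|S_{f_1}\|^2-\int_{\Omega_0}\bar\V\Big|\lesssim\gamma\nu^2,\qquad\Big|\int_{\Omega_0}H\big(S_{f_1}/\sqrt{\bar\V}\big)-|\Omega_0|\,\bar H\Big|\lesssim\gamma ,
\]
outside an event of probability at most $4e^{-c\gamma^2m}$. As $\log\#\mathcal N_1=o(m)$, both bounds hold for all $f_1\in\mathcal N_1$ with probability tending to $1$.

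Lemma~\ref{net} extends them to all $f\in\G(s,R)$, with constants that depend on $H$ but not on $\gamma$. In particular, $\sup_f\|S_f\|\lesssim\nu$. By \eqref{Vbar} and the Cauchy--Schwarz inequality, we may then replace $\bar\V$ by $\V$ in both bounds.

Since $\gamma$ is arbitrary, the first bound proves the first limit. For the second limit, fix an accuracy $\e>0$. There is a finite family of Lipschitz functions $H$ such that each indicator $\one_{(-\infty,t]}$ lies between two of them whose normal means differ by at most $\e$. Applying the second bound to this family completes the proof.
\end{proof}

\appendix

\section{Proofs of the auxiliary estimates}\label{app}

\subsubsection*{Proof of Lemma~\ref{equi}}

(a) We may assume that $\e\leq\sigma$. The gradients of the functions in $\G(s,3R)$ are equicontinuous. For $b_*$ small, some partial derivative $\partial_jf$ is therefore at least $1/(2\sqrt d)$ in absolute value on all of $I$. On a segment of $I$ in direction $j$, the range of $f$ has length $O(b)$. Since $b\geq\sigma$, it meets $O(b/\sigma)$ intervals $[\vartheta-\e,\vartheta+\e]$ with $\vartheta\in\Theta$. Each has a preimage of length $O(\e)$, and we integrate over the segments.

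(b) Let $P$ be the Taylor polynomial of $f$ at $x_I$. By \eqref{taylor}, \eqref{flip} and part (a),
\[
b^{-d}\int_I|\psi(f/\sigma)-\psi(P/\sigma)|\lesssim b^s/\sigma .
\]
The same bound holds for $\psi^2$, since $|\psi|\leq1/2$. We may thus replace $f$ by $P$. For $b_*$ small, the polynomial $\varphi(u)=P(x_I+bu)/b$ satisfies $|\nabla\varphi|\geq1/2$ on the unit cube, and its derivatives of positive order are bounded. Integrating by parts $N$ times gives, for $l\neq0$,
\[
\Big|\int a(u)\,e^{2\pi\mathrm i\,l\,b\,\varphi(u)/\sigma}\,du\Big|\leq C_N\|a\|_{C^N}\Big(\frac\sigma{|l|b}\Big)^N .
\]
The Fourier series of $\Psi$ has no constant term and has coefficients $O(1/|l|)$. It converges boundedly outside $\Z+\frac12$, whose preimage under $b\varphi/\sigma$ is a null set. Summing over $l$ gives the result. \qed

\subsubsection*{Proof of Lemma~\ref{conc}}

Let $G$ be a standard normal variable independent of $Z$. Then
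\[
\E\,e^{Z(x)^2/(8\nu^2)}=\E\,e^{GZ(x)/(2\nu)}\leq\E\,e^{G^2/4}=\sqrt2 .
\]
For each cube $I$ of the partition, let $Y_I$ be the mean of $Z^2/\nu^2$ over $I$. By Jensen's inequality, $\E\,e^{Y_I/8}\leq\sqrt2$. Hence $\E Y_I\lesssim1$, and $\log\E\,e^{u(Y_I-\E Y_I)}\leq Cu^2$ for $|u|\leq c$, with absolute constants. The $Y_I$ are locally dependent, and $\|Z\|^2=\nu^2m^{-1}\sum_IY_I$. The first tail bound now follows from \eqref{holder} and the exponential Markov inequality, with $u$ a small multiple of $\pm\min(t,1)$. The second follows in the same way from \eqref{hoeffding}, applied to the means of $H(x,Z(x))$ over the cubes. \qed

\end{document}
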